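# Convergence of Split Augmented Lagrangian Methods for the Relaxed Optimal Control of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss-Seidel augmented Lagrangian algorithms of Bergounioux for the obstacle control problem with relaxed complementarity $(y,\xi)\le\alpha$ and a bound $\|\xi\|\le R$. The relaxed constraint may be active, and the number of sweeps per multiplier update is bounded. Without control constraints, we prove that Algorithm A2' with a fixed, sufficiently large penalty is bounded from every starting point, and that all its weak cluster points satisfy the optimality system. The same holds for any closed convex control set if the start is feasible, $R$ is large, and the penalty is large and increases at a suitable rate. In both cases the entire sequence converges for all desired states outside a negligible set. We also show that the fixed-point map of Algorithm A1 is never a contraction.

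**Key Words:** Optimal control, obstacle problem, augmented Lagrangian, Gauss-Seidel splitting, global convergence

## 1 Introduction

Control problems for the obstacle problem can be written with a state equation and a complementarity condition between the state $y$ and the contact force $\xi$; see Barbu (Ref.1) and Mignot and Puel (Ref.2). Bergounioux (Ref.3) relaxed this condition to $(y,\xi)\le\alpha$ and proposed augmented Lagrangian algorithms for the resulting nonconvex problem. The split versions, A1' and A2', perform a few Gauss-Seidel sweeps between multiplier updates and solve only convex subproblems.

The convergence theorem of Ref.3, based on Ito and Kunisch (Ref.4), concerns the unsplit Algorithm A2 at a solution where the relaxed constraint is inactive. For the active case, Ref.3 proves that one split iteration is a locally Lipschitz map $\Phi$, and suggests that suitable parameters make $\Phi$ a contraction. To our knowledge, convergence of the split algorithms has remained open.

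Later theories do not cover these algorithms. Kanzow, Steck and Wachsmuth (Ref.5) work in Banach spaces, but with safeguarded multipliers, subproblems solved to increasing accuracy, and a possibly unbounded penalty. In finite dimension, nonconvex splitting with a fixed penalty is analyzed in Refs.6-7 for linear constraints and in Refs.8-10 for nonlinear ones. These results use a smooth unconstrained block whose range covers the constraints. There is no such block here: the control does not occur in $(y,\xi)\le\alpha$, and a slack variable would carry a sign constraint. Bolte, Sabach and Teboulle (Ref.11) assume bounded multipliers, and Liu et al. (Ref.12) treat an unsplit linearized method for equality constraints. Single-loop methods with increasing penalties are studied, again in finite dimension, in Refs.13-14.

Our main result is Theorem 4.1. It concerns A2' without control constraints, with multiplier step $\rho$ and a fixed penalty $c\ge c_*(\rho+1/\rho)$, where $c_*$ does not depend on the starting point. The iterates are bounded and all their weak cluster points satisfy the optimality system. For almost every desired state, the entire sequence converges. We assume no inactivity, qualification condition, second-order condition or Łojasiewicz inequality. Theorem 4.2 treats arbitrary convex control constraints, for a feasible start, a large bound on $\xi$ and an increasing penalty. Theorem 4.3 shows that $\Phi$ is never a contraction, although its iterates do approach its fixed points for a free control, a feasible start and a large penalty.

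The main proof has three ingredients. The sweeps drive the iterates into a bounded set that does not depend on the start. Since the state constraint is a cone, the multiplier of the bilinear constraint follows an explicit function of the primal iterate. Finally, the nonconvexity is confined to finitely many directions. Controlling dual steps by primal steps is the principle of Refs.6-7, and multiplier functions go back to Fletcher (Ref.15).

Section 2 fixes the setting. Section 3 studies saddle points and stationary points, and Section 4 contains the convergence proofs.

## 2 Problem Setting

Let $\Omega$ be a smooth bounded domain of dimension at most 3. Put $H=L^2(\Omega)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $Y=H^2(\Omega)\cap H_0^1(\Omega)$. Let $a$ be a coercive second-order elliptic form on $H_0^1(\Omega)$, not necessarily symmetric, with Lipschitz principal coefficients and bounded lower-order terms. Its operator $A$ is an isomorphism from $Y$ onto $H$. With $\mu=\inf_{y\ne0} a(y,y)/\|y\|^2>0$, we have $\mu\|y\|\le\|Ay\|$.

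We write $t_\pm=\max(\pm t,0)$ and set
$$K=\{y\in Y\mid y\ge0\},\qquad V_{ad}=\{\xi\in H\mid \xi\ge0,\ \|\xi\|\le R\}.$$
By the Lewy-Stampacchia inequality (Ref.16), for each $\varphi\in H$ there is $(y,\xi)\in K\times H$ with
$$Ay=\varphi+\xi,\qquad (y,\xi)=0,\qquad 0\le\xi\le \varphi_-. \tag{2.1}$$

Let $f,z_d\in H$, let $\nu,\alpha,R>0$, and let $U_{ad}\subset H$ be nonempty, closed and convex. For $x=(y,v,\xi)\in X=Y\times H\times H$, define
$$\|x\|_X^2=\|Ay\|^2+\|v\|^2+\|\xi\|^2,\qquad J(x)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2,$$
$$e(x)=Ay-v-f-\xi,\qquad g(x)=(y,\xi)-\alpha,\qquad C=K\times U_{ad}\times V_{ad}.$$
The relaxed problem of Ref.3 is
$$\min J(x),\qquad x\in C,\quad e(x)=0,\quad g(x)\le0. \tag{$\mathcal P_\alpha$}$$

Multipliers are pairs $\lambda=(q,r)\in H\times\mathbb R_+$. The norm and product of $H\times\mathbb R$ are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The Lagrangian is $L(x,\lambda)=J(x)+(q,e(x))+rg(x)$. A feasible point $x$ is called **stationary**, with multiplier $\lambda$, if $rg(x)=0$ and
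$$L_x'(x,\lambda)(x'-x)\ge0\qquad\text{for all }x'\in C. \tag{2.2}$$
This is the optimality system (2.11)-(2.14) of Ref.3.

**Lemma 2.1** *Let $x_j\in C$, $x_j\rightharpoonup x$, $\lambda_j\rightharpoonup\lambda$, $e(x_j)\to0$, $z_j\to z_d$ and $\omega_j\to0$. Assume that, for the desired state $z_j$,*
$$L_x'(x_j,\lambda_j)(x'-x_j)\ge-\omega_j\|x'-x_j\|_X\qquad\text{for all }x'\in C.$$
*Then $x\in C$, $e(x)=0$, $g(x_j)\to g(x)$, and (2.2) holds. Moreover $(y_j,v_j)\to(y,v)$ strongly in $H_0^1(\Omega)\times H$.*

Proof - The set $C$ is weakly closed and $Y$ embeds compactly in $H_0^1(\Omega)$. This gives the assertions on $C$, $e$, $g$ and $y_j$. The left-hand side of the assumed inequality is
$$(y_j-z_j,y'-y_j)+\nu(v_j,v'-v_j)+(q_j,e(x')-e(x_j))+r_j[(y',\xi_j)+(y_j,\xi')-2(y_j,\xi_j)].$$
Every term passes to the limit, except possibly $-\nu\|v_j\|^2$. The choice $x'=x$ gives $\limsup\|v_j\|\le\|v\|$. Hence $v_j\to v$ strongly, and (2.2) follows. □

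## 3 Saddle Points and Stationary Points

For $c>0$, the two augmented Lagrangians of Ref.3 are
$$L_c(x,\lambda)=L(x,\lambda)+\tfrac c2\big(\|e(x)\|^2+g(x)_+^2\big),$$
$$\hat L_c(x,\lambda)=J(x)+\min_{t\ge g(x)}\Big\{(q,e(x))+rt+\tfrac c2\big(\|e(x)\|^2+t^2\big)\Big\}. \tag{3.1}$$
The minimum is attained at $t=\max(g(x),-r/c)$. With $d=(e(x),t)$ for this $t$, we have
$$\hat L_c(x,\lambda)=J(x)+\langle\lambda,d\rangle+\tfrac c2|d|^2=J(x)+\frac{|\lambda+cd|^2-|\lambda|^2}{2c}. \tag{3.2}$$
At a feasible point, both functions are at most $J(x)$. Define
$$Q_r(h,w)=\|h\|^2+\nu\|w\|^2+2r[a(h,h)-(h,w)].$$

**Lemma 3.1** *Let $x$ be stationary with multiplier $(q,r)$. Let $x'\in C$, $t\ge g(x')$, $h=y'-y$ and $w=v'-v$. Then*
$$J(x')+(q,e(x'))+rt\ \ge\ J(x)+\tfrac12Q_r(h,w)-r(h,e(x')). \tag{3.3}$$

Proof - The function $L(\cdot,\lambda)$ is quadratic and $L(x,\lambda)=J(x)$. By (2.2),
$$L(x',\lambda)\ge J(x)+\tfrac12\|h\|^2+\tfrac\nu2\|w\|^2+r(h,\xi'-\xi).$$
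It remains to insert $\xi'-\xi=Ah-w-e(x')$. □

Put $\gamma(r)=1+2\mu r-r^2/\nu$. It is positive for $0\le r<r^*:=\nu\mu+(\nu^2\mu^2+\nu)^{1/2}$, and
$$Q_r(h,w)\ge\gamma(r)\|h\|^2+\nu\|w-rh/\nu\|^2. \tag{3.4}$$
The threshold $r^*$ and this computation are due to Ahmad Ali, Deckelnick and Hinze (Ref.17), who used them for the unrelaxed problem. Here they yield a saddle point with a possibly active constraint, whereas Ref.3 obtains one in that case only for a linearized Lagrangian.

**Theorem 3.1** *Let $x$ be stationary with a multiplier $\lambda$ such that $r<r^*$. Then $x$ is the unique solution of $(\mathcal P_\alpha)$. For $c>r^2/\gamma(r)$, the pair $(x,\lambda)$ is a saddle point of $\hat L_c$ on $C\times(H\times\mathbb R_+)$.*

Proof - For feasible $x'$, take $t=0$ in (3.3). By (3.4), $J(x')>J(x)$ unless $h=w=0$, that is, unless $x'=x$. For any $x'\in C$, (3.1), (3.3) and (3.4) give
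$$\hat L_c(x',\lambda)-J(x)\ge\tfrac12\gamma(r)\|h\|^2-r(h,e(x'))+\tfrac c2\|e(x')\|^2\ge0.$$
Finally, $\hat L_c(x,\lambda')\le J(x)=\hat L_c(x,\lambda)$ for every $\lambda'\in H\times\mathbb R_+$. □

For larger multipliers we use a genericity argument in the spirit of Spingarn and Rockafellar (Ref.18). Fix an orthonormal basis $(\phi_i)$ of $H$, and let $H_k$ be the span of $\phi_1,\dots,\phi_k$. Call a subset of $H$ **negligible** if it is a countable union of Borel sets, each of which meets all translates of some $H_k$ in Lebesgue null sets. By Fubini's theorem, a negligible set is null for every nondegenerate Gaussian measure whose covariance is diagonal in this basis. In particular, its complement is dense.

**Theorem 3.2** *Fix all the data except $z_d$. There is a negligible set $\mathcal N$ such that, for $z_d\notin\mathcal N$, Problem $(\mathcal P_\alpha)$ has at most countably many stationary points.*

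Proof - For an integer $m\ge1$, let $S_m(z)$ be the set of stationary points for the desired state $z$ that satisfy $\|x\|_X\le m$ and have a multiplier with $|\lambda|\le m$. Let $\mathcal N_m$ be the set of $z$ for which $S_m(z)$ is infinite. We show that $\mathcal N=\bigcup_m\mathcal N_m$ is negligible.

(i) By compactness of $H_0^1(\Omega)\subset H$, there is $k$ such that the orthogonal projection $P$ onto $H_k$ satisfies $\|h-Ph\|^2\le(\nu/m)a(h,h)$ for all $h\in H_0^1(\Omega)$. Put $\kappa=2m^2/\nu$. For $0\le r\le m$,
$$2r(h,w)\le\tfrac\nu2\|w\|^2+\tfrac{2r^2}\nu\|h\|^2\le\tfrac\nu2\|w\|^2+\kappa\|Ph\|^2+2r\,a(h,h).$$
Hence $Q_r(h,w)\ge\|h\|^2+\frac\nu2\|w\|^2-\kappa\|Ph\|^2$.

Let $x_i\in S_m(z_i)$ and $\tau_i=z_i+\kappa Py_i$ for $i=1,2$. The feasible set does not depend on the desired state. We may therefore apply (3.3) at each point, with the other as $x'$ and with $t=0$. Adding the two inequalities gives
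$$\|y_1-y_2\|^2+\tfrac\nu2\|v_1-v_2\|^2\le(\tau_1-\tau_2,y_1-y_2). \tag{3.5}$$

(ii) By (3.5), distinct points of $S_m(z)$ have distinct states. By Lemma 2.1, the set of $z$ for which $S_m(z)$ contains $l$ points whose states are at mutual distances at least $1/i$ in $H$ is closed. Taking the union over $i$ and then the intersection over $l$ shows that $\mathcal N_m$ is Borel.

(iii) Let $Z$ be a translate of $H_k$, and put
$$T=\{z+\kappa Py\mid z\in Z,\ x\in S_m(z)\}\subset Z.$$
By (3.5), each $\tau\in T$ determines $x$, and $\tau\mapsto y$ is Lipschitz with values in $H$. Thus $\Theta(\tau)=\tau-\kappa Py=z$ is Lipschitz on $T$, and it extends to a Lipschitz map from $Z$ to $Z$.

For each ball $B\subset Z$, the area formula (Ref.19) states that
$$\int_Z\#\big(B\cap\Theta^{-1}(z)\big)\,dz=\int_B|\det D\Theta|<\infty.$$
So, for almost every $z\in Z$, all bounded subsets of $\Theta^{-1}(z)$ are finite. The map $x\mapsto z+\kappa Py$ embeds $S_m(z)$ in such a subset. Hence $\mathcal N_m\cap Z$ is a null set. □

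## 4 Lagrangian Algorithms

### 4.1 Description

Fix an integer $\bar k\ge1$, a step $\rho>0$, and nondecreasing penalties $c_n\ge\rho$.

**Algorithm A2'**

- Step 1. Initialization: choose $x_{-1}\in C$ and $\lambda_0\in H\times\mathbb R_+$, and set $n=0$.
- Step 2. Choose $k_n\in\{1,\dots,\bar k\}$ and set $x_n^0=x_{n-1}$. For $j=1,\dots,k_n$, obtain $x_n^j$ from $x_n^{j-1}$ by minimizing $\hat L_{c_n}(\cdot,\lambda_n)$ successively over $y\in K$, $\xi\in V_{ad}$ and $v\in U_{ad}$. Set $x_n=x_n^{k_n}$.
- Step 3. Set $d_n=\big(e(x_n),\max(g(x_n),-r_n/c_n)\big)$ and $\lambda_{n+1}=\lambda_n+\rho d_n$. Increase $n$ and return to Step 2.

**Algorithm A1'** is the same, except that it uses $L_{c_n}$, the order $y,v,\xi$, and $d_n=(e(x_n),g(x_n)_+)$. Algorithm A1 is the case $k_n=1$.

These are the algorithms of Ref.3, where the penalty is constant. We use one step $\rho$ for both multipliers, as in the experiments there. We also keep the bound $\|\xi\|\le R$ in the $\xi$-step of A2'. It belongs to $(\mathcal P_\alpha)$, although that step is printed without it in Ref.3.

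The unsplit Algorithm A2 replaces Step 2 of A2' by a global minimization over $C$. Combining Lemma 3.1 with the argument of Ref.4 extends the convergence result of Ref.3, which is the case $\bar r=0$ below.

**Proposition 4.1** *Let $\bar x$ be stationary with a multiplier $\bar\lambda$ such that $\bar r<r^*$. If $c_n=c$ and $0<\rho\le c-2\bar r^2/\gamma(\bar r)$, then A2 satisfies $\sum(\|y_n-\bar y\|^2+\|v_n-\bar v\|^2)<\infty$.*

Proof - Write $Q^n=Q_{\bar r}(y_n-\bar y,v_n-\bar v)$. We have $\hat L_c(x_n,\lambda_n)\le J(\bar x)$. By (3.3) and (3.4),
$$J(x_n)+\langle\bar\lambda,d_n\rangle\ge J(\bar x)+\tfrac14Q^n-\frac{\bar r^2}{\gamma(\bar r)}|d_n|^2.$$
With (3.2), these give $\langle\lambda_n-\bar\lambda,d_n\rangle\le-\frac\rho2|d_n|^2-\frac14Q^n$. Hence $|\lambda_{n+1}-\bar\lambda|^2\le|\lambda_n-\bar\lambda|^2-\frac\rho2Q^n$, and (3.4) concludes the proof. □

### 4.2 Basic Estimates

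For either split algorithm, let $E_n$ be the value of its augmented Lagrangian at $(x_n,\lambda_n)$ with penalty $c_n$. Set
$$\Delta_n^2=\sum_{j=1}^{k_n}\|x_n^j-x_n^{j-1}\|_X^2,\qquad \tilde\lambda_n=(\tilde q_n,\tilde r_n)=\lambda_n+c_nd_n,\qquad\theta_n=\rho/c_n.$$
Then $\tilde r_n\ge0$, and
$$\lambda_{n+1}=(1-\theta_n)\lambda_n+\theta_n\tilde\lambda_n,\qquad\|x_n-x_{n-1}\|_X\le\bar k^{1/2}\Delta_n. \tag{4.1}$$

**Lemma 4.1** *For both split algorithms,*
$$E_{n+1}+\tfrac12c_{n+1}\Delta_{n+1}^2\le E_n+\big(\rho+\tfrac12(c_{n+1}-c_n)\big)|d_n|^2. \tag{4.2}$$
*If $x_{-1}$ is feasible, then also $E_0+\frac12c_0\Delta_0^2\le J(x_{-1})$. Moreover,*
$$L_x'(x_n,\tilde\lambda_n)(x'-x_n)\ge-\omega_n\|x'-x_n\|_X\qquad\text{for all }x'\in C, \tag{4.3}$$
*where $\omega_n=[\,3c_n+(c_nR\|y_n\|+\tilde r_n)/\mu\,]\Delta_n$.*

Proof - In each block, the augmented Lagrangian is $c_n$-strongly convex for the corresponding part of $\|\cdot\|_X$. So Step 2 is well defined and lowers its value by at least $c_n\Delta_n^2/2$. Changing $(\lambda_n,c_n)$ to $(\lambda_{n+1},c_{n+1})$ raises it by at most the last term of (4.2). For $L_c$ this is an identity. For $\hat L_c$, keep the old minimizer $t$ in (3.1). This proves the first two assertions.

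The derivative of the augmented Lagrangian at $x_n$ is $L_x'(x_n,\tilde\lambda_n)$. We compare it with the optimality conditions of the last sweep. Let $\delta v,\delta\xi$ be the increments in that sweep.

The last block satisfies its part of (4.3) without error. In the second block, $\tilde q_n$ is replaced by $\tilde q_n+c_n\delta v$ or $\tilde q_n+c_n\delta\xi$, which is an error of norm at most $c_n\Delta_n$. In the $y$-block, $\tilde q_n$ is replaced by $\tilde q_n+c_n(\delta v+\delta\xi)$, and $\tilde r_n\xi_n$ is replaced by $r'(\xi_n-\delta\xi)$ with $|r'-\tilde r_n|\le c_n\|y_n\|\Delta_n$. This error has dual norm at most
$$\sqrt2\,c_n\Delta_n+(c_nR\|y_n\|+\tilde r_n)\Delta_n/\mu.$$
The sum of the errors is at most $\omega_n$. □

We record two consequences. First, $c_n\Delta_n\le1+c_n^2\Delta_n^2$, so for $u\ge0$
$$\tilde u\le M(1+c_n\Delta_n)\ \Longrightarrow\ (1-\theta_n)u+\theta_n\tilde u\le\max(u,2M)+M\rho c_n\Delta_n^2. \tag{4.4}$$

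Second, let $U_{ad}=H$. We may test (4.3) with arbitrary variations of $v$. Since $K$ is a cone, we may also test it with $y'=0$ and $y'=2y_n$. Putting $\psi(x)=(z_d-y,y)-\nu(v,Ay)$, we obtain
$$\|\tilde q_n-\nu v_n\|\le\omega_n,\qquad|\tilde r_n(y_n,\xi_n)-\psi(x_n)|\le2\omega_n\|Ay_n\|. \tag{4.5}$$
The next lemma shows that the multipliers follow $(\nu v_n,\psi(x_n)/\alpha)$ closely enough to control the increase in (4.2).

**Lemma 4.2** *Let $U_{ad}=H$ and $c_n=c$. Suppose that $\|x_n\|_X\le B$ and $\tilde r_n\le Bc$ for $n_0\le n\le N$. Then, for both split algorithms, $\omega_n\le Mc\Delta_n$ on this range, and*
$$\rho\sum_{n=n_0}^N|d_n|^2\le\frac Mc\big(1+|\lambda_{n_0}|^2\big)+M\Big(\rho+\frac1\rho\Big)\sum_{n=n_0}^N\Delta_n^2. \tag{4.6}$$
*The constant $M$ depends only on $B$, $\bar k$ and the data.*

Proof - The letter $M$ denotes various constants of this kind, and $\theta=\rho/c$. The bound on $\omega_n$ follows from its definition. Put $b_n=\psi(x_n)/\alpha-r_n$. By (4.5),
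$$\alpha(\tilde r_n-r_n)+\tilde r_ng(x_n)=\alpha(b_n+\varepsilon_n),\qquad|\varepsilon_n|\le Mc\Delta_n. \tag{4.7}$$
Let $\kappa_n=\alpha/(\alpha+\tilde r_n/c)$, so that $\underline\kappa:=\alpha/(\alpha+B)\le\kappa_n\le1$.

For A2', we have $\tilde r_ng(x_n)=\tilde r_n(\tilde r_n-r_n)/c$, whether or not $\tilde r_n$ vanishes. Therefore
$$\tilde r_n-r_n=\kappa_n(b_n+\varepsilon_n).$$
For A1', the same identity holds when $g(x_n)>0$. When $g(x_n)\le0$, we have $\tilde r_n=r_n$, and (4.7) gives $b_n+\varepsilon_n\le0$. So for A1', in both cases,
$$\tilde r_n-r_n=\kappa_n(b_n+\varepsilon_n)_+.$$

Define $p_n=\|\nu v_n-q_n\|+|b_n|$ for A2', and replace $|b_n|$ by $(b_n)_+$ for A1'. Then
$$|d_n|\le p_n/c+M\Delta_n. \tag{4.8}$$
The function $\psi$ is Lipschitz on bounded sets. Using (4.1), (4.5) and, for A1', the inequality $(b+\varepsilon)_+\ge b_+-|\varepsilon|$, we get
$$p_{n+1}\le(1-\underline\kappa\theta)p_n+M(\rho\Delta_n+\Delta_{n+1}),\qquad n_0\le n<N.$$
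By convexity of the square,
$$p_{n+1}^2\le(1-\underline\kappa\theta)p_n^2+\frac M\theta\big(\rho^2\Delta_n^2+\Delta_{n+1}^2\big).$$
Summation yields
$$\sum_{n=n_0}^Np_n^2\le\frac M\theta p_{n_0}^2+\frac{M(1+\rho^2)}{\theta^2}\sum_{n=n_0}^N\Delta_n^2.$$
Since $\theta=\rho/c$ and $p_{n_0}\le M(1+|\lambda_{n_0}|)$, inequality (4.8) gives (4.6). □

### 4.3 Fixed Penalty

We first show that A2' enters a bounded set that does not depend on its initialization.

**Lemma 4.3** *Let $U_{ad}=H$ and $c_n=c\ge4\max(\nu,\rho)$. There is $B$, depending only on the data, such that every sequence generated by A2' satisfies, for all large $n$,*
$$\|x_n\|_X\le B,\qquad\|q_n\|\le B,\qquad r_n\le Bc,\qquad\tilde r_n\le Bc.$$

Proof - (i) Number the sweeps consecutively across all iterations. Let $(y,v,\xi)$ be the result of one sweep, $q$ the multiplier used in it, and $e$ the residual of the state equation. Put
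$$s=\|Ay\|,\qquad u=\|q\|/\nu,\qquad F=\|f\|+R.$$
The $v$-step gives $\nu v=q+ce$. Hence
$$(c+\nu)e=\nu(Ay-f-\xi)-q,\qquad\|e\|\le\frac\nu{c+\nu}(s+F+u). \tag{4.9}$$
The next sweep uses $q^+=q+\sigma e$, where $\sigma\in\{0,\rho\}$. By (4.9),
$$u^+\le\Big(1-\frac\sigma{c+\nu}\Big)u+\frac\sigma{c+\nu}(s+F). \tag{4.10}$$

Test the optimality condition of the next $y$-step with $y'=0$. The bilinear constraint contributes a nonnegative multiple of $(y^+,\xi)\ge0$, so
$$\big(q^++c(Ay^+-v-f-\xi),\,Ay^+\big)\le(z_d,y^+).$$
The first factor on the left equals
$$\nu v+\sigma e+cA(y^+-y)=cAy^+-(c-\nu)Ay-\nu(f+\xi)+(\sigma-\nu)e.$$
Now use $|\sigma-\nu|\le c/4$ and (4.9). With $F_1=F+\|z_d\|/(\mu\nu)$, we obtain
$$s^+\le\Big(1-\frac\nu c\Big)s+\frac\nu c\Big[F_1+\frac14(s+F+u)\Big]. \tag{4.11}$$

For every $S\ge2F_1+F$, inequalities (4.10) and (4.11) preserve the bounds $s\le S$, $u\le S+F$. Thus $s$ and $u$ are bounded. Let $\bar s,\bar u$ be their upper limits. Since $\sigma=\rho$ infinitely often, (4.10) gives $\bar u\le\bar s+F$. Then (4.11) gives $\bar s\le F_1+\frac12(\bar s+F)$, that is, $\bar s\le2F_1+F$. Also $\|v\|\le s+F+\|e\|$. So, from some sweep on, $\|x\|_X$ and $\|q\|$ are bounded by a constant depending only on the data.

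(ii) In the last $\xi$-step of iteration $n$, compare the minimizer with $\xi=0$. If $v'$ is the control used in that step, (3.2) gives
$$\tilde r_n^2\le(r_n-c\alpha)_+^2+\|q_n+c(Ay_n-v'-f)\|^2.$$
For large $n$, the last term is at most $B_1^2c^2$, with $B_1$ depending only on the data. Put $T=\alpha+B_1^2/\alpha$. For $t\ge T$ we have $(t-\alpha)^2+B_1^2\le(t-\alpha/2)^2$. Therefore
$$\tilde r_n/c\le\max(r_n/c,T)-\alpha/2.$$
By (4.1), $r_n/c$ decreases by at least $\rho\alpha/(2c)$ per iteration while it exceeds $T$, and afterwards it stays at most $T$. Hence $r_n,\tilde r_n\le Tc$ for large $n$. □

**Theorem 4.1** *Let $U_{ad}=L^2(\Omega)$. There is $c_*>0$, depending only on $\bar k$ and the data, with the following property. Let $\rho>0$ and $c_n=c\ge c_*(\rho+1/\rho)$. Then, for every initialization of A2':*

*(i) The sequence $(x_n,\lambda_n)$ is bounded, $J(x_n)$ converges, and*
$$\sum_n\big(\|x_{n+1}-x_n\|_X^2+|d_n|^2+\omega_n^2\big)<\infty.$$
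*In particular, $\min_{n\le N}(|d_n|+\omega_n)=o(N^{-1/2})$.*

*(ii) Every weak cluster point $(\bar x,\bar\lambda)$ consists of a stationary point of $(\mathcal P_\alpha)$ and its multiplier. Along the corresponding subsequence, $(y_n,v_n,q_n,r_n)$ converges strongly in $H_0^1(\Omega)\times H\times H\times\mathbb R$.*

*(iii) If $z_d$ lies outside the negligible set $\mathcal N$ of Theorem 3.2, the entire sequence converges in the sense of (ii). The same holds, for any $z_d$, if one cluster point has $\bar r<r^*$. In that case the limit is the unique solution of $(\mathcal P_\alpha)$.*

Proof - (i) Take $B$ from Lemma 4.3 and the corresponding $M$ from Lemma 4.2. Put $c_*=\max(4,2\nu,4M)$. Then $c\ge4\max(\nu,\rho)$, so the bounds of Lemma 4.3 hold from some index $n_0$ on.

Sum (4.2) from $n_0$ to $N-1$ and use (4.6). Since $M(\rho+1/\rho)\le c/4$, we find that
$$E_N+\frac c4\sum_{n=n_0+1}^N\Delta_n^2$$
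is bounded above independently of $N$. By (3.2), $E_N\ge-|\lambda_N|^2/(2c)$, which is bounded below. Hence $\sum\Delta_n^2<\infty$. Lemma 4.2 and (4.1) give the stated summability.

By (4.2), the increases of $E_n$ are summable, so $E_n$ converges. By (3.2), $E_n-J(x_n)\to0$.

(ii) We have $\tilde\lambda_n-\lambda_n=cd_n\to0$, so Lemma 2.1 applies to (4.3). Let $t_n$ be the last component of $d_n$. Then $g(x_n)\le t_n\to0$ and $\tilde r_ng(x_n)=\tilde r_nt_n\to0$. Thus $\bar x$ is stationary with multiplier $\bar\lambda$. The strong convergence of $q_n$ follows from $q_n=\nu v_n-ce(x_n)$.

(iii) A closed ball of $X$ containing the iterates is a compact metric space for the weak topology. We choose the metric to be at most the norm distance. Since $\|x_{n+1}-x_n\|_X\to0$, the set of cluster points of $(x_n)$ is connected. If $z_d\notin\mathcal N$, it is also countable, and so it is a single point.

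In the second case, all cluster points are feasible and have the cost $\lim J(x_n)$. By Theorem 3.1, one of them is the unique solution, so they all coincide.

Finally, the multiplier is unique: the tests that gave (4.5) show that $\bar q=\nu\bar v$ and $\alpha\bar r=\psi(\bar x)$. □

### 4.4 Control Constraints

With control constraints, (4.5) is no longer available. We replace it by a bound on the multipliers derived from (2.1), and we let the penalty increase.

**Theorem 4.2** *Let $U_{ad}$ be any nonempty closed convex set. Let $x_{-1}$ be feasible, put $J_1=J(x_{-1})+1$, and assume that*
$$R>R_0:=\sup\{\|(v+f)_-\|\ \mid\ v\in U_{ad},\ \nu\|v\|^2\le2J_1\}. \tag{4.12}$$
*For given $\rho>0$ and $\lambda_0$, there is $\eta>0$ with the following property. If*
$$0\le c_{n+1}-c_n\le1,\qquad\sum_nc_n^{-2}\le\eta,$$
*then the iterates $(x_n,\lambda_n)$ of A2' are bounded, $J(x_n)$ converges, and every weak cluster point of $(x_n)$ is stationary. Along the corresponding subsequence, $(y_n,v_n)$ converges strongly in $H_0^1(\Omega)\times H$.*

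*The entire sequence $(x_n)$ converges in this sense if $z_d\notin\mathcal N$, or if one cluster point has a multiplier with $r<r^*$.*

A suitable start is obtained by solving (2.1) for one admissible control. Its cost does not depend on $R$, and any $R>\|f\|+(2J_1/\nu)^{1/2}$ satisfies (4.12). One may take $c_n=(n+n_0)^\beta$, with $1/2<\beta\le1$ and $n_0$ large.

Proof - (i) *A bound on the multipliers.* Fix $\varepsilon>0$ such that $2\varepsilon\le R-R_0$ and $\varepsilon+9\varepsilon^2/(4\mu)\le\alpha/2$. Suppose that
$$J(x_n)\le J_1,\qquad|d_n|\le\varepsilon,\qquad\tilde r_n\le c_n. \tag{4.13}$$
Then $\|x_n\|_X\le M$ and $\omega_n\le Mc_n\Delta_n$, where $M$ depends only on $J_1$, $\varepsilon$ and the data.

Choose $\chi\in H$ with $\|\chi\|=2\varepsilon$ and $(\tilde q_n,\chi)=-2\varepsilon\|\tilde q_n\|$. Let $(y',\xi')$ solve (2.1) for $\varphi=v_n+f+\chi$. Then $\|\xi'\|\le R$. So $x'=(y',v_n,\xi')$ lies in a fixed bounded subset of $C$, and $e(x')=\chi$. Put $h=y'-y_n$. Since $(y',\xi')=0$,
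$$\begin{aligned}g'(x_n)(x'-x_n)&=-(y_n,\xi_n)-(h,\xi'-\xi_n)\\&=-(y_n,\xi_n)-a(h,h)+(h,\chi-e(x_n))\\&\le-(y_n,\xi_n)+9\varepsilon^2/(4\mu).\end{aligned}$$
If $\tilde r_n>0$, then $g(x_n)$ is the last component of $d_n$. In that case $(y_n,\xi_n)\ge\alpha-\varepsilon$, and the expression above is at most $-\alpha/2$. Testing (4.3) with $x'$ therefore gives
$$\varepsilon\|\tilde q_n\|+\tfrac\alpha2\tilde r_n\le(\|J'(x_n)\|+\omega_n)\|x'-x_n\|_X.$$
Thus (4.13) implies, with $M_1$ independent of $n$ and of the penalties,
$$|\tilde\lambda_n|\le M_1(1+c_n\Delta_n). \tag{4.14}$$

(ii) *Boundedness.* Put $\ell=\max(|\lambda_0|,2M_1)+4M_1\rho J_1$ and $M_2=M_1+\ell$. Note that $c_n\ge\eta^{-1/2}$. All the smallness conditions on $\eta$ below are independent of $n$.

Assume inductively that $|\lambda_j|\le\ell$ for $j\le n$, and that (4.14) holds for the indices $j<n$. For these indices,
$$|d_j|\le M_2(1/c_j+\Delta_j). \tag{4.15}$$
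For small $\eta$, it follows that
$$\big(\rho+\tfrac12\big)\sum_{j<n}|d_j|^2\le\tfrac12+\tfrac14\sum_{j<n}c_j\Delta_j^2,\qquad\ell^2\le c_n.$$
Lemma 4.1 and (3.2) then give
$$J(x_n)+\frac{|\tilde\lambda_n|^2}{2c_n}+\frac14\sum_{j\le n}c_j\Delta_j^2\le J_1. \tag{4.16}$$
In particular $|\tilde\lambda_n|\le(2J_1c_n)^{1/2}$. For small $\eta$ this implies (4.13), and hence (4.14) at the index $n$. Applying (4.4) at the indices $0,\dots,n$ and using (4.16), we get $|\lambda_{n+1}|\le\ell$. This closes the induction.

Consequently the iterates are bounded and $\sum c_n\Delta_n^2<\infty$. By (4.15), $\sum|d_n|^2<\infty$. By (4.2), $E_n$ has a finite limit $E_\infty$.

(iii) *Cluster points.* Let $\bar x$ be a weak cluster point. We claim that some subsequence satisfies both $x_n\rightharpoonup\bar x$ and $c_n\Delta_n\to0$. The argument is the usual one for diminishing steps; compare Ref.20.

Suppose the claim is false, and use the metric from the proof of Theorem 4.1. There are $\delta,\sigma>0$ such that $c_n\Delta_n\ge\sigma$ whenever $n$ is large and $x_n$ is within $2\delta$ of $\bar x$. Since $c_n\le c_0+n$, the series $\sum1/c_n$ diverges. As $\sum c_n\Delta_n^2<\infty$, the sequence must leave this neighborhood infinitely often.

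Take a large $m$ such that $x_m$ is within $\delta$ of $\bar x$, and let $l>m$ be the next exit index. Then
$$\delta\le\bar k^{1/2}\sum_{n=m+1}^l\Delta_n\le\bar k^{1/2}\Big(\frac1\sigma\sum_{n>m}c_n\Delta_n^2+\Delta_l\Big).$$
The right-hand side tends to zero as $m\to\infty$. This contradiction proves the claim.

Along this subsequence, $\omega_n\to0$, and $\tilde\lambda_n$ is bounded by (4.14). As in Theorem 4.1, Lemma 2.1 shows that $\bar x$ is stationary and that $J(x_n)\to J(\bar x)$. By (3.2), $J(\bar x)=E_\infty$.

For the entire sequence, (3.2) gives $\limsup J(x_n)\le E_\infty$. Hence $\limsup\|v_n\|\le\|\bar v\|$ along any subsequence converging weakly to $\bar x$. This proves the strong convergence, and also $J(x_n)\to E_\infty$. The last assertion follows as in Theorem 4.1(iii). □

### 4.5 The Fixed-Point Iteration

Following Ref.3, let $\Phi$ be the map $(v_{n-1},\xi_{n-1},q_n,r_n)\mapsto(v_n,\xi_n,q_{n+1},r_{n+1})$ defined by Algorithm A1 with a constant penalty $c$.

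**Theorem 4.3** *(i) For any $U_{ad}$, $c$ and $\rho$, the map $\Phi$ is not a contraction on any neighborhood of a fixed point.*

*(ii) Let $U_{ad}=H$, let $x_{-1}$ be feasible, and let $\rho$ and $\lambda_0$ be given. For every sufficiently large constant penalty, the iterates of A1' are bounded, $r_n$ converges, and $\sum(\Delta_n^2+|d_n|^2)<\infty$. Every weak cluster point $(\bar x,\bar\lambda)$ has $\bar x$ feasible and satisfies (2.2), and $(\bar v,\bar\xi,\bar q,\bar r)$ is a fixed point of $\Phi$.*

Proof - (i) The map $\Phi$ never decreases $r$. So the iterates starting from $(\bar v,\bar\xi,\bar q,\bar r+\varepsilon)$, with $\varepsilon>0$, cannot converge to the fixed point $(\bar v,\bar\xi,\bar q,\bar r)$.

(ii) Put
$$W_n=J(x_n)+\frac{\|\tilde q_n\|^2}{2c}+\frac c2g(x_n)_+^2,\qquad\text{so that}\qquad E_n=W_n-\frac{\|q_n\|^2}{2c}+r_ng(x_n).$$
Suppose that $c\ge1$, $|\lambda_n|^2\le c$ and $W_n\le\beta$. Then $\|x_n\|_X\le B(\beta)$ and $\tilde r_n\le B(\beta)c$. By (4.5),
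$$\|\tilde q_n\|+\tilde r_n(y_n,\xi_n)/\alpha\le M(\beta)(1+c\Delta_n). \tag{4.17}$$
The constants $B(\beta)$ and $M(\beta)$ do not depend on $c$. Define, in this order,
$$\beta_1=J(x_{-1})+1,\qquad r^\sharp=\max(r_0,2M(\beta_1))+4M(\beta_1)\rho\beta_1,$$
$$\beta_2=\beta_1+\alpha r^\sharp,\qquad q^\sharp=\max(\|q_0\|,2M(\beta_2))+4M(\beta_2)\rho\beta_2.$$
Take $c\ge(q^\sharp)^2+(r^\sharp)^2+1$.

Assume inductively that $r_j\le r^\sharp$ and $\|q_j\|\le q^\sharp$ for $j\le n$, and that for $j<n$
$$W_j+\frac c4\sum_{i\le j}\Delta_i^2\le\beta_1+r_j\,g(x_j)_-. \tag{4.18}$$
Since $g\ge-\alpha$ on $C$, the right-hand side is at most $\beta_2$. For $c$ large, independently of $n$, Lemma 4.2 gives
$$\rho\sum_{j<n}|d_j|^2\le\frac12+\frac c4\sum_{j<n}\Delta_j^2.$$
Lemma 4.1 now yields (4.18) for $j=n$. By (4.17) with $\beta_2$ and by (4.4), we get $\|q_{n+1}\|\le q^\sharp$.

The multiplier $r_j$ changes only at indices where $g(x_j)>0$. At these indices the right-hand side of (4.18) is $\beta_1$, and (4.17) gives $\tilde r_j\le M(\beta_1)(1+c\Delta_j)$. The sum of $c\Delta_j^2$ over such indices $j\le n$ is at most $4\beta_1$, by (4.18) at the last of them. So (4.4) gives $r_{n+1}\le r^\sharp$, which closes the induction.

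Thus the iterates are bounded, the two series converge, and $\omega_n\to0$. The sequence $r_n$ is monotone, so it converges. Lemma 2.1 and $d_n\to0$ give feasibility and (2.2) at each weak cluster point. At a feasible point, (2.2) is the optimality condition of the three strongly convex block problems, and Step 3 leaves the multiplier unchanged. The cluster point is therefore fixed by $\Phi$. □

**Remark 4.1** Theorem 4.3 does not assert that $\bar r\,g(\bar x)=0$, because A1' cannot reduce a multiplier that is too large. Its cluster points are stationary for the relaxation level $(\bar y,\bar\xi)\le\alpha$. Algorithm A2' yields the full optimality system for the prescribed level $\alpha$.

## 5 Conclusions

The split algorithms can be analyzed without assuming that the relaxed constraint is inactive, and the analysis rests on descent of the augmented Lagrangian, since $\Phi$ is not a contraction. For a free control, a fixed large penalty makes A2' approach the stationary set from every starting point, even with one sweep per update. For almost every desired state, the entire sequence converges. With control constraints, the same conclusions on the primal iterates hold for a feasible start, a large $R$ and an increasing penalty.

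The limits are stationary points, and we prove their global optimality only when $r<r^*$. The penalty thresholds depend on $\alpha$ and $R$, and we do not claim that they cover the parameter values tested in Ref.3. We leave open whether a fixed penalty suffices for A2' under control constraints, and whether the entire sequence converges for every desired state.
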